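\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathbb V}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Ss}{\mathbb S}
\newcommand{\A}{\mathbb A}
\newcommand{\C}{\mathbb C}
\newcommand{\U}{\mathbb U}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{One Generic Mechanism Suffices for Local Causal Discovery and Identification of Controlled Direct Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

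\begin{abstract}
Local causal discovery seeks the direct causes of one outcome without learning the whole causal graph. Its assumptions, however, are not local. An orientation at the outcome may come from an arbitrarily distant collider, so complete algorithms assume faithfulness in a region that can be the entire graph. In this work, we show that an assumption on the outcome's own mechanism is enough. Call a candidate parent set stable if the observed conditional independencies survive every change to the distribution of the outcome given that set. If the parents of the outcome are observed, they form a stable set for almost every outcome mechanism, whatever cancellations and hidden confounders the rest of the system contains. Our main theorem shows that nothing is lost in return: for almost every distribution generated by a given graph, the stable sets are exactly the parent sets that occur in its Markov equivalence class. This holds for discrete and for linear Gaussian models, with or without hidden variables. Stability reduces to three ordinary independence tests in the Gaussian case, whereas ordinary tests provably cannot replace it in the discrete case. We derive a procedure that certifies the output of PC-style local discovery. When the outcome mechanism is drawn from a bounded density, we also obtain confidence sets for controlled direct effects that are valid at every sample size, uniformly over the graph and all other mechanisms.
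\end{abstract}

\section{INTRODUCTION}

A controlled direct effect (CDE) measures how an outcome responds to a treatment when its other direct causes are held fixed \citep{Pearl2000}. An epidemiologist may ask, for instance, whether a drug acts on blood pressure other than through body weight. If the direct causes of blood pressure are measured and known, a regression answers the question. The difficulty is to tell them apart from the other recorded variables, many of which are effects of blood pressure.

Constraint-based causal discovery addresses this difficulty under faithfulness, which requires every conditional independence (CI) to reflect a separation in the causal graph \citep{Spirtes2000}. This is a condition on all mechanisms jointly. Two hormonal pathways that offset each other violate it, even if they lie far from the outcome. Near violations are moreover common in large graphs \citep{Uhler2013}.

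One aim of local causal discovery is to reduce this exposure. \citet{Loranchet2025} introduced the \textbf{LocPC-CDE} algorithm, which explores growing neighborhoods of the outcome and needs faithfulness only for tests issued from the explored region. But the radius of that region is unbounded, and no fixed radius can suffice (Section~\ref{sec:examples}). An analyst who is willing to make an assumption about the outcome, but not about the rest of the system, is thus left without a guarantee.

In this paper, we show that the outcome's own mechanism is the only one that needs to be generic. Given a candidate parent set, one can compute from the observed distribution what would happen if that mechanism were replaced. If the mechanism is generic and the candidate is right, no observed independence disappears. This includes accidental independencies, which need not be recognized as such. Our main result is the converse: almost always, every candidate that faithfulness would exclude makes some independence disappear. A single procedure is therefore sound when all other mechanisms are chosen adversarially, and as informative as global discovery when they are not. Causal sufficiency is needed only at the outcome. Since an independence is a system of quadratic equations in one mechanism, the argument also yields finite-sample guarantees.

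Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:char} characterizes stable parent sets. Section~\ref{sec:algo} applies the characterization to local discovery, and Section~\ref{sec:finite} to inference on a CDE. Section~\ref{sec:examples} gives two examples and Section~\ref{sec:conc} concludes. Proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}
\label{sec:related}

Local algorithms that orient the edges at a target include MB-by-MB \citep{Wang2014}, CMB \citep{Gao2015}, LDECC \citep{Gupta2023} and \textbf{LocPC-CDE}. Recent work finds optimal adjustment sets \citep{Schubert2025} and allows hidden variables and selection \citep{Li2026}. These methods assume faithfulness, at least for the tests they perform. Weaker conditions have been studied for global discovery \citep{Ramsey2006,Zhang2008,Raskutti2018,Hourican2026}, but they still constrain mechanisms throughout the graph.

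Our condition is the stability of \citet{Pearl2000}, which asks independencies to persist when all parameters vary, restricted to the parameters of one variable. The closest result is that of \citet{Buhlmann2010}: generic regression coefficients and an arbitrary design give partial faithfulness, which suffices for variable selection. There the response is generated after all covariates, so no orientation problem arises. Judging a causal hypothesis by comparing the data with what a random mechanism would have produced is an idea from the literature on independent mechanisms \citep{Lemeire2013,Besserve2018}. Testing independence after reweighting is also established \citep{Richardson2023,Thams2023,Guan2026}. To our knowledge, it was not known that perturbing one mechanism recovers everything the Markov equivalence class says about the parents.

Faithfulness alone does not permit uniformly consistent inference \citep{Robins2003}. Guarantees are available under quantitative forms of faithfulness \citep{Spirtes2014}, and \citet{Zhao2026} studies the length of honest intervals after discovery. Our guarantee averages over the outcome mechanism and is uniform over everything else.

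\section{Preliminaries}
\label{sec:prelim}

Let $\V$ be the set of observed variables and $Y\in\V$ the outcome. Juxtaposition denotes union, as in $Y\Q=\{Y\}\cup\Q$. We treat two settings. In the \emph{discrete} setting, each variable takes finitely many values, at least two, and distributions are strictly positive. In the \emph{Gaussian} setting, distributions are centered and nondegenerate Gaussian.

A directed acyclic graph (DAG) $\G$ has nodes $\V\cup\mathbb H$, where the set $\mathbb H$ of hidden variables may be empty. We write $Pa$, $Ne$ and $An$ for parents, neighbors and ancestors, a node being its own ancestor. The \emph{family} of a node consists of the node and its parents. The \emph{moral graph} of an ancestral set joins any two nodes that lie in the family of one of its members. An unshielded collider (UC) is a triple $A\to C\leftarrow B$ with $A,B$ non-adjacent.

A \emph{statement} is a triple $\varphi=(A,B\mid\Ss)$ with distinct $A,B\in\V$ and $\Ss\subseteq\V\setminus AB$. It \emph{holds} in a distribution $P$ if $A\indep B\mid\Ss$, and in $\G$ if $\Ss$ $d$-separates $A$ and $B$. In the latter case the pair $A,B$ is \emph{separable}. For sets that may overlap, $\A\indep\mathbb B\mid\Ss$ means that $\A\setminus\Ss$ and $\mathbb B\setminus\Ss$ are disjoint and independent given $\Ss$, and likewise for $d$-separation. Recall that $d$-separation is equivalent to separation in the moral graph of $An(\A\mathbb B\Ss)$ \citep{Lauritzen1996}. A distribution is \emph{faithful} to $\G$ if the same statements hold in both. Let $\omega$ collect the conditional distributions of all nodes given their parents, and let $P_\omega$ be the resulting distribution of $\V$. Then $P_\omega$ is faithful to $\G$ for Lebesgue-almost every $\omega$ \citep{Spirtes2000,Meek1995,Boeken2024}.

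Two DAGs are \emph{equivalent} if the same statements hold in them; their hidden nodes may differ. What faithfulness reveals about the parents of $Y$, when these are known to be observed, is the family
\[
\Pi(\G)=\{\Q\subseteq\V\setminus\{Y\}:\ \Q=Pa(Y,\G')\text{ for some }\G'\text{ equivalent to }\G\}.
\]

For any $\Q\subseteq\V\setminus\{Y\}$, a distribution factorizes as
\begin{equation}
P(v)=\mu(q)\,\theta(y\mid q)\,\nu(r\mid y,q),
\label{eq:factor}
\end{equation}
where $r$ is the value of the remaining variables. We call $\theta$ the \emph{mechanism} and $(\Q,\mu,\nu)$ the \emph{environment}. A mechanism is a positive conditional probability table, or a pair $(\beta,\sigma^2)$ of regression coefficients and residual variance. Mechanisms form an open convex set $\Theta_\Q$, of dimension $d_\Q$.

We assume throughout that the true parents $\Q$ of $Y$ are observed. Then $\mu$ and $\nu$ are determined by the mechanisms of the other nodes, and we place no further restriction on them. Fix a treatment $X$, two levels $x,x'$, and reference values $q'$ for the other variables. The CDE equals
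\[
\psi_\Q(P)=E(Y\mid X=x,\ \Q\setminus X=q')-E(Y\mid X=x',\ \Q\setminus X=q')
\]
if $X\in\Q$, and $\psi_\Q(P)=0$ otherwise.

\section{Characterization of Stable Parent Sets}
\label{sec:char}

If $\Q$ were the parent set, replacing the mechanism of $Y$ by $\kappa\in\Theta_\Q$ would produce
\[
P^{\Q,\kappa}(v)=P(v)\,\frac{\kappa(y\mid q)}{P(y\mid q)}.
\]
This distribution can be computed from $P$ for every candidate $\Q$, right or wrong.

\begin{definition}[Stable set]
A statement is \emph{$\Q$-stable} in $P$ if it holds in $P^{\Q,\kappa}$ for every $\kappa\in\Theta_\Q$. For a list $\mathcal L$ of statements that hold in $P$, let $St(P,\mathcal L)$ be the family of sets $\Q$ such that every statement of $\mathcal L$ is $\Q$-stable. When $\mathcal L$ contains all statements that hold in $P$, we write $St(P)$ and call its members \emph{stable sets}.
\end{definition}

We say that \textbf{outcome stability} holds if the true parent set is stable. The next proposition justifies this assumption and shows that $St(P)$ is exactly what it identifies.

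\begin{proposition}[One generic mechanism gives stability]
\label{prop:generic}
\leavevmode
\begin{enumerate}
\item For every environment, outcome stability holds for almost every mechanism $\theta$.
\item Faithfulness to the true DAG implies outcome stability.
\item Every $\Q\in St(P)$ is the parent set of $Y$ in a model that generates $P$ and satisfies outcome stability.
\end{enumerate}
\end{proposition}

Stability involves a continuum of distributions. It is nevertheless governed by three ordinary independencies. For a statement $(A,B\mid\Ss)$ and a candidate $\Q$, consider
\begin{equation}
\text{(a) } Y\indep AB\Ss\mid\Q,\qquad
\text{(b) } A\indep BY\Q\mid\Ss,\qquad
\text{(c) } B\indep AY\Q\mid\Ss.
\label{eq:three}
\end{equation}
Under (a), a change of mechanism does not reach the variables of the statement. Under (b) or (c), the set $\Ss$ shields one side of the statement from the change.

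\begin{theorem}[Three-way rule]
\label{thm:three}
Let $\varphi$ be a statement that holds in $P$.
\begin{enumerate}
\item If (a), (b) or (c) holds in $P$, then $\varphi$ is $\Q$-stable.
\item In the Gaussian setting, the converse holds for every $P$.
\item In the discrete setting, for every DAG and almost every $\omega$, the converse holds in $P=P_\omega$ for all $\varphi$ and $\Q$.
\end{enumerate}
\end{theorem}

Call $P$ \emph{typical} for $\G$ if it is faithful to $\G$ and the converse in Theorem~\ref{thm:three} holds for all $\varphi$ and $\Q$. Thus every faithful Gaussian distribution is typical, and so is almost every discrete $P_\omega$. We can now state the main result.

\begin{theorem}[Stability identifies as much as faithfulness]
\label{thm:main}
Let $\G$ be a DAG, possibly with hidden nodes, and let $P$ be typical for $\G$. Let $\mathcal L$ be a list of statements that hold in $P$, with at least one statement for each separable pair. Then
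\[
St(P,\mathcal L)=St(P)=\Pi(\G).
\]
If $\G$ has no hidden nodes, each of these sets is the parent set of $Y$ in an equivalent DAG without hidden nodes.
\end{theorem}

Without hidden nodes, $St(P)$ is therefore the family of parent sets enumerated by IDA \citep{Maathuis2009}. It is a singleton exactly when the essential graph has no undirected edge at $Y$, which is the criterion for CDE identification used by \citet{Loranchet2025}. For a typical distribution, any CDE identified by this criterion is identified under outcome stability alone. The theorem covers orientations propagated over any distance, although stability makes no reference to orientation rules.

The proof considers the part of the moral graph of $An(Y\Q)$ that is reachable from $Y$ without crossing $\Q$. Stability forces this part to be chordal once hidden nodes are projected out. It can then be redirected away from $Y$ without changing any $d$-separation.

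Some violations of faithfulness are undetectable, because the distribution is faithful to a wrong graph \citep{Zhang2008}. In Gaussian models, they cannot mislead us about a variable whose mechanism is generic.

\begin{corollary}[Undetectable violations are locally harmless]
\label{cor:harmless}
For every Gaussian environment $(\Q,\mu,\nu)$ and almost every $\theta$, if $P$ is faithful to some DAG $\widehat\G$, then the true parent set $\Q$ belongs to $\Pi(\widehat\G)$.
\end{corollary}

\section{Local causal discovery}
\label{sec:algo}

Stability can be checked on the separating sets that a discovery algorithm has already found. The \textbf{Stab} procedure takes such a list $\mathcal L$. It forms the set $\mathbb N$ of variables that $\mathcal L$ does not separate from $Y$, and returns the subsets $\Q\subseteq\mathbb N$ for which all listed statements are $\Q$-stable. Pseudo-code is in Appendix~\ref{app:code}.

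There are at most $2^{|\mathbb N|}|\mathcal L|$ checks, each involving only the variables $AB\Ss Y\Q$. In the Gaussian setting, a check consists of the three tests in \eqref{eq:three}. In the discrete setting, it consists of testing $\varphi$ under $\binom{d_\Q+2}{2}$ fixed reweightings. Below, $\G[\mathbb W]$ is the subgraph induced by $\mathbb W$, regarded as a DAG on the observed set $\mathbb W$.

\begin{theorem}[Correctness of Stab]
\label{thm:stab}
Let $\mathcal L$ be any list of statements that hold in $P$, and suppose all checks are exact.
\begin{enumerate}
\item \textbf{Soundness:} The output is $St(P,\mathcal L)$. It contains the true parent set under outcome stability, and also whenever the listed statements hold in the true DAG.
\item \textbf{Local completeness:} Let $P$ be typical for a DAG $\G$ without hidden nodes, and let $\mathbb W\supseteq\{Y\}\cup Ne(Y,\G)$. Suppose $\mathcal L$ has a statement for every non-adjacent pair that lies in $\mathbb W$ or contains $Y$. Then
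\[
\Pi(\G)\subseteq St(P,\mathcal L)\subseteq\Pi(\G[\mathbb W]).
\]
\end{enumerate}
\end{theorem}

Under faithfulness, \textbf{LocPC} with hop $h\ge1$ produces such a list for the $h$-hop neighborhood $\mathbb W$ of $Y$. Its arrows come from UCs and Meek's rules within $\mathbb W$, so they are shared by all DAGs on $\mathbb W$ equivalent to $\G[\mathbb W]$. Hence, for typical $P$, whenever \textbf{LocPC-CDE} orients all edges at $Y$, \textbf{Stab} returns the same parent set and no other, without exploring further. Its answer remains sound when faithfulness fails in the explored region.

\section{Finite-sample inference for the CDE}
\label{sec:finite}

With $n$ independent observations, a small dependence cannot be distinguished from zero. We can, however, compare it with the dependence that other mechanisms would produce. This calls for a quantitative form of genericity.

\begin{definition}[Diffuse mechanism]
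For each $\Q$, fix a compact convex set $K_\Q$ with nonempty interior in the closure of $\Theta_\Q$, and fix $\Lambda\ge1$. The mechanism is \emph{$\Lambda$-diffuse} if, given the environment, it is drawn from a distribution on $K_\Q$ with density at most $\Lambda/\vol(K_\Q)$.
\end{definition}

The density may be unknown and may depend on the environment. For example, an adversary may choose the entire model, after which the parameters of $Y$ receive a small random perturbation. The mechanism is drawn once, and all observations come from the resulting distribution.

For $\varphi=(A,B\mid\Ss)$, define the \emph{defect}
\[
\Delta_\varphi(P)=\max_{a,b,s}\big|P(a,b,s)P(s)-P(a,s)P(b,s)\big|
\qquad\text{or}\qquad
\Delta_\varphi(P)=\big|\det\Sigma_{A\Ss,B\Ss}\big|,
\]
in the discrete and Gaussian settings respectively, where $\Sigma$ is the covariance matrix. It vanishes exactly when $\varphi$ holds. Let
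$\Delta^*_{\varphi,\Q}(P)=\max_{\kappa\in K_\Q}\Delta_\varphi(P^{\Q,\kappa})$.
Both quantities depend only on the marginal distribution of $AB\Ss Y\Q$.

Fix $\alpha\in(0,1)$ and a family $\mathcal F$ of $\ell$ statements, not assumed to hold, such as all statements with $|\Ss|\le k$. For each $\varphi\in\mathcal F$ and each $\Q$, let $\mathcal R_{\varphi,\Q}$ be a confidence region of level $1-\alpha/(3\ell)$ for that marginal. Let $I_\Q$ be a confidence interval of level $1-\alpha/3$ for the regression contrast $\psi_\Q(P)$. We \emph{reject} $\Q$ if, for some $\varphi\in\mathcal F$,
\begin{equation}
\Delta_\varphi(P')<\eta_\Q\,\Delta^*_{\varphi,\Q}(P')\quad\text{for all }P'\in\mathcal R_{\varphi,\Q},
\qquad\text{where }\eta_\Q=\Big(\frac{\alpha}{12\Lambda d_\Q\ell}\Big)^2.
\label{eq:reject}
\end{equation}
Let $\widehat\Pi$ be the family of sets not rejected, and $\widehat I=\bigcup_{\Q\in\widehat\Pi}I_\Q$.

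\begin{theorem}[Uniformly valid confidence sets]
\label{thm:finite}
\leavevmode
\begin{enumerate}
\item \textbf{Validity:} For every $n$, every environment and every $\Lambda$-diffuse mechanism, with probability at least $1-\alpha$ over the mechanism and the sample, $\widehat\Pi$ contains the true parent set and $\widehat I$ contains the true CDE.
\item \textbf{Power:} Fix $P$ typical for $\G$. Suppose $\mathcal F$ contains a list as in Theorem~\ref{thm:main}, and the regions shrink to the true marginals in probability. Then $\Pr(\widehat\Pi\subseteq\Pi(\G))\to1$. In particular, if $\Pi(\G)=\{\Q\}$, then $\Pr(\widehat I\subseteq I_\Q)\to1$.
\item \textbf{Sample size:} In the discrete setting, suppose that $\varphi\in\mathcal F$ holds in $P$, that $\Delta^*_{\varphi,\Q}(P)\ge\tau>0$, and that $P(y\mid q)\ge\gamma>0$ for all $y,q$. Let $m$ be the number of joint values of $AB\Ss Y\Q$ and $\lambda=m\log2+\log(3\ell/\alpha)$. Take for $\mathcal R_{\varphi,\Q}$ the positive distributions within $L^1$ distance $\sqrt{2\lambda/n}$ of the empirical one. Then $\Q$ is rejected with probability at least $1-\alpha/(3\ell)$ once $n\ge578\,\lambda/(\eta_\Q\gamma\tau)^2$.
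\end{enumerate}
\end{theorem}

Validity requires neither a lower bound on any dependence nor sample splitting. When the parent set is identifiable, $\widehat I$ is eventually no larger than the interval $I_\Q$ of an analyst who knows the graph. Excluding a wrong candidate takes one statement with a margin $\tau$, rather than a margin on all nonzero dependencies. There is no conflict with \citet{Robins2003}, because coverage is averaged over the mechanism of $Y$.

\section{Examples}
\label{sec:examples}

\subsection{A distant collider}

Fix $h\ge1$ and let $P$ be Gaussian and faithful to
\[
\G_1:\qquad A\to C\leftarrow B,\qquad C\to X_h\to\cdots\to X_1\to Y.
\]
Consider also
\[
\G_2:\qquad Y\to X_1\to\cdots\to X_h\to C,\qquad C\to A\to B,\qquad C\to B.
\]
The two DAGs disagree on the single statement $(A,B\mid\emptyset)$, and $\G_2$ generates $P$ through a cancellation. Since $A$ and $B$ lie outside the $h$-hop neighborhood of $Y$, local faithfulness at hop $h$ holds for both DAGs. It cannot decide whether $X_1$ causes $Y$.

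Outcome stability decides the question for every $h$. For $\Q=\emptyset$, the statement $(A,B\mid\emptyset)$ fails all three conditions in \eqref{eq:three}. Indeed, the cancellation in $\G_2$ must be tuned to the variance of $C$, and hence to the mechanism of $Y$. We obtain $St(P)=\{\{X_1\}\}$.

\subsection{Ordinary tests do not suffice for discrete data}

Corollary~\ref{cor:harmless} has no discrete analogue. A discrete independence can be stable because one side is shielded in one context and the other side in another.

\begin{theorem}[Ordinary CI tests are insufficient]
\label{thm:discrete}
There are an environment on five binary variables, with parent set $\Q$, and a DAG $\widehat\G$ with $\Q\notin\Pi(\widehat\G)$, such that $P$ is faithful to $\widehat\G$ for almost every $\theta$.
\end{theorem}

Consider any procedure that sees only which CIs hold in $P$ and is as informative as the essential graph. In this environment it excludes the true parents for almost every $\theta$. The stable sets do contain the true parents, by Proposition~\ref{prop:generic}. The same example shows that the null set in item~3 of Theorem~\ref{thm:three} must contain some faithful distributions.

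\section{Conclusion}
\label{sec:conc}

We showed that, for finding the parents of a variable, faithfulness can be replaced by genericity of that variable's mechanism, with no loss of information on typical distributions. The resulting criterion can be checked locally and supports inference that is uniform over the rest of the system. The results apply equally with the treatment as target, in which case adjusting for the stable sets gives the possible total effects.

This work has three main limitations. The parents of the target must be observed. The other mechanisms may be tuned to one another but not to the mechanism of the target, which may exclude systems that regulate the outcome itself. Finally, the sample size in Theorem~\ref{thm:finite} grows as $\ell^4\log\ell$, and we have not evaluated the procedures empirically. A practical calibration and an extension to general state spaces are left open.

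\appendix

\section{Proofs}
\label{app:proofs}

We repeatedly use the fact that a rational function on an open set vanishes either identically or on a null set.

\subsection{Proof of Proposition~\ref{prop:generic}}

We begin with a lemma.

\begin{lemma}
\label{lem:quadratic}
For fixed $P$, $\Q$ and $\varphi$, there are finitely many polynomials $g_j$ of degree at most two such that $\Delta_\varphi(P^{\Q,\kappa})=\max_j|g_j(\kappa)|$.
\end{lemma}

\begin{proof}
In the discrete setting, every probability under $P^{\Q,\kappa}$ is affine in $\kappa$.

In the Gaussian setting, let $V$ be the vector of observed variables. Let $u$ have entry $1$ at $Y$, entries $0$ on $\Q$, and elsewhere the coefficients of $Y$ in the kernel $\nu$. Then $V=V_0+uY$, where $V_0$ includes $\Q$, is independent of the noise of $Y$, and has a law that does not depend on $\kappa=(\beta,\sigma^2)$. Therefore
\begin{equation}
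\Sigma^\kappa=\Sigma_0+u(c+wu)^\top+cu^\top,\qquad
c=\Cov(V_0,\Q)\beta,\quad w=\beta^\top\Sigma_{\Q,\Q}\beta+\sigma^2,
\label{eq:cov}
\end{equation}
where $\Sigma_0$ is the covariance of $V_0$. A minor of $\Sigma_0+x_1z_1^\top+x_2z_2^\top$ is the sum of a constant, a bilinear form in $(x_1,z_1)$, a bilinear form in $(x_2,z_2)$, and a bilinear form in $(x_1\wedge x_2,z_1\wedge z_2)$. Here $z_1\wedge z_2=(c+wu)\wedge u=c\wedge u$. So each minor of $\Sigma^\kappa$ is a polynomial of degree at most two in $c$ plus a constant multiple of $w$. It has degree at most two in $(\beta,\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
\emph{Item 1.} Fix the environment and write $P_\theta$ for \eqref{eq:factor}. Then $(P_\theta)^{\Q,\kappa}=P_\kappa$. By Lemma~\ref{lem:quadratic}, each statement holds in $P_\theta$ either for all $\theta$ or on a null set. Outside the union of these finitely many null sets, every statement that holds is $\Q$-stable.

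\emph{Item 2.} For the true parent set, $P^{\Q,\kappa}$ is generated by the true DAG. Hence every statement that holds in that DAG is $\Q$-stable.

\emph{Item 3.} Factorize $P$ along a complete DAG whose order lists $\Q$, then $Y$, then the rest.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

The following lemma is used in the discrete case. Its choice of subgraph is the classical one from the completeness proof for $d$-separation \citep{Geiger1988}. We name two values of each variable $0$ and $1$.

\begin{lemma}
\label{lem:parity}
Let $A,Y\notin\Z$ be distinct and $d$-connected given $\Z$ in $\G$. Then $\G$ generates a distribution, not necessarily positive, in which $A$ and $Y$ are each uniform on $\{0,1\}$ given $\Z$, and the event $\Z=0$ has positive probability and implies $A=Y$.
\end{lemma}

\begin{proof}
For an active path $\pi$ from $A$ to $Y$, attach to each collider a shortest directed path to $\Z$, called its tail. Choose $\pi$ to minimize the number of colliders, and then the total length of the tails.

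Suppose the tail of a collider $C$ meets $\pi$ again, first at $D$. Replace the part of $\pi$ between $C$ and $D$ by that part of the tail. The new path is active and $C$ is no longer a collider. The only possible new collider is $D$, whose tail is shorter. This contradicts minimality. Suppose next that the tails of $C$ and $C'$ meet, and let $D$ be the first node of the tail of $C$ on that of $C'$. The detour $C\to\cdots\to D\leftarrow\cdots\leftarrow C'$ gives an active path with fewer colliders. So the tails are disjoint, and their union with $\pi$ is a tree that meets $\Z$ only at the ends of the tails.

Let the parentless nodes of this tree be independent fair bits $\xi_0,\dots,\xi_k$, in their order along $\pi$. Let every other node of the tree be the sum modulo $2$ of its parents in the tree, and set all remaining nodes to $0$. Then $A=\xi_0$, $Y=\xi_k$, and the nodes of $\Z$ in the tree equal $\xi_{i-1}+\xi_i$ for $1\le i\le k$. Flipping all $\xi_i$ preserves $\Z$ and flips $A$ and $Y$. The claims follow.
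\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
\emph{Item 1.} Under (a), the marginal of $AB\Ss\Q$ is the same in $P^{\Q,\kappa}$ as in $P$. Under (b), reweighting by a function of $Y\Q$ leaves the law of $A$ given $B\Ss Y\Q$ unchanged, and this law depends only on $\Ss$. Case (c) is symmetric.

\emph{Item 2.} Use the notation of \eqref{eq:cov}, and let $e=Y-E(Y\mid\Q)$, so that $u=\Cov(V,e)/\operatorname{Var}(e)$ under $P$. If $c_0,w_0$ are the values of $c,w$ at $P$, then
\[
\Sigma^\kappa=\Sigma+uz^\top+zu^\top,\qquad z=c-c_0+\tfrac12(w-w_0)u.
\]
As $\kappa$ varies, $(\beta,w)$ ranges over an open set. Hence $z$ covers a neighborhood of $0$ in the span of $u$ and the columns of $\Cov(V_0,\Q)$. This span is
\[
\mathcal Z=\{\Cov(V,L):L\text{ is a linear combination of }Y\Q\}.
\]

Let $A'=A-E(A\mid\Ss)$ and $B'=B-E(B\mid\Ss)$, computed under $P$. They are fixed linear forms in $V$, and we write $x_{A'},x_{B'}$ for their values at a vector $x$. Under $P$, the variables $A'$, $B'$ and $\Ss$ are mutually independent. The covariance of $A$ and $B$ given $\Ss$ under $\Sigma^\kappa$ equals that of $A'$ and $B'$ given $\Ss$, which is
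\begin{equation}
u_{A'}z_{B'}+z_{A'}u_{B'}-(u_{A'}z_\Ss+z_{A'}u_\Ss)^\top(\Sigma^\kappa_{\Ss,\Ss})^{-1}(u_{B'}z_\Ss+z_{B'}u_\Ss).
\label{eq:partial}
\end{equation}
Suppose $\varphi$ is $\Q$-stable, so that \eqref{eq:partial} vanishes for all small $z\in\mathcal Z$.

If $z_{A'}=0$ on all of $\mathcal Z$, then $A'$ is independent of $B\Ss Y\Q$. This gives $A\notin Y\Q$ and (b). Likewise, $z_{B'}=0$ on $\mathcal Z$ gives (c). Assume that neither occurs.

The linear part of \eqref{eq:partial} vanishes: $u_{A'}z_{B'}+z_{A'}u_{B'}=0$ on $\mathcal Z$. Taking $z=u$ shows that one of $u_{A'},u_{B'}$ is zero. The same identity then shows that the other is zero. So \eqref{eq:partial} reduces to $-z_{A'}z_{B'}\,u_\Ss^\top(\Sigma^\kappa_{\Ss,\Ss})^{-1}u_\Ss$. Some small $z$ has $z_{A'}z_{B'}\ne0$, so $u_\Ss=0$. It follows that $u_A=u_{A'}=0$ and $u_B=0$. Thus $Y\notin AB\Ss$ and $e$ is independent of $AB\Ss\Q$, which is (a).

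\emph{Item 3.} For fixed $\varphi$ and $\Q$, stability in $P_\omega$ is the vanishing of the coefficients of the polynomials in Lemma~\ref{lem:quadratic}. These are rational in $\omega$. After discarding finitely many null sets, we may thus assume that $\varphi$ is $\Q$-stable for \emph{every} $\omega$.

Fix $\omega$ and a value $s$. The matrices $\big(P_\omega^{\Q,\kappa}(a,b,s)\big)_{a,b}$, for $\kappa\in\Theta_\Q$, form a convex set of positive matrices of rank one. Any two share their column space or their row space, since otherwise their average has rank two. It follows that all share a column space or all share a row space. Indeed, if $M_1$ differs from $M_0$ in column space and $M_2$ differs from $M_0$ in row space, then $M_1$ and $M_2$ differ in both.

Hence $P_\omega^{\Q,\kappa}(a\mid b,s)$ does not depend on $\kappa$, or the same is true with $A$ and $B$ exchanged. Each alternative is the vanishing of rational functions of $\omega$, so one of them, say the first, holds for every $\omega$. Relabeling the values of variables maps the parameter space onto itself, so it holds for every $s$ as well.

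Put $\T=B\Ss$ and $\Z=\T\Q$. For values $a$ and $y$, define
\[
F_A=\mathbf 1\{A=a\}-P_\omega(a\mid\T),\qquad F_Y=\mathbf 1\{Y=y\}-P_\omega(y\mid\Q).
\]
By positivity, neither is ever zero. The invariance just proved reads
$E\big[F_A\,\kappa(Y\mid\Q)/P_\omega(Y\mid\Q)\,\big|\,\T\big]=0$.
For small $\epsilon$, the ratio $\kappa/P_\omega=1+\epsilon F_Y\mathbf 1\{\Q=q\}$ defines a mechanism. Substituting it gives
\begin{equation}
E(F_AF_Y\mid\Z)=0\qquad\text{for all }a,y,\omega.
\label{eq:orth}
\end{equation}
Since $\varphi$ holds, $A\indep Y\Q\mid\T$ implies (b). There are four cases.
\begin{enumerate}
\item $A=Y$. Taking $a=y$ makes $F_AF_Y$ strictly positive, contradicting \eqref{eq:orth}.
\item $A\in\Q$. Then $F_A$ is a function of $\Z$, so $E(F_Y\mid\Z)=0$. This forces $Y\notin\T$ and gives (a).
\item $A\notin Y\Q$ and $Y\in\T$. Then $F_Y$ is a function of $\Z$, so $E(F_A\mid\Z)=0$. Thus $A\indep Y\Q\mid\T$, which gives (b).
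\item $A$ and $Y$ are distinct and outside $\Z$. Suppose they are $d$-connected given $\Z$. In the distribution of Lemma~\ref{lem:parity}, with $a=y=0$, we have $E(F_AF_Y\mid\Z=0)=1/4$. Nearby positive parameters then contradict \eqref{eq:orth}. Hence $A\indep Y\mid\Z$, and \eqref{eq:orth} becomes $E(F_A\mid\Z)\,E(F_Y\mid\Z)=0$. For fixed values of $A$, $Y$ and $\Z$, one factor vanishes identically in $\omega$. By relabeling, it vanishes for all values. So $A\indep\Q\mid\T$ or $Y\indep\T\mid\Q$. Together with $A\indep Y\mid\Z$, the first gives (b) and the second gives (a).\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:harmless}}

Fix $\Q$. A statement is \emph{admissible} in a DAG if it holds there and one of (a), (b), (c) holds there as a $d$-separation. The \emph{augmented graph} of $(A,B\mid\Ss)$ is the moral graph of $An(AB\Ss Y\Q)$ with $Y\Q$ made complete. The statement is \emph{persistent} if $\Ss$ separates $A$ from $B$ in its augmented graph.

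Persistence is equivalent to ``(b) or (c)''. Indeed, under (b), the component of $A$ in the moral graph minus $\Ss$ avoids $BY\Q$, so the added edges do not touch it. Conversely, under persistence, the clique $Y\Q\setminus\Ss$ meets at most one of the components of $A$ and $B$.

\begin{lemma}
\label{lem:true}
If $Pa(Y,\G)=\Q$, then every statement that holds in $\G$ is admissible.
\end{lemma}

\begin{proof}
If $Y\notin An(AB\Ss)$, then (a) holds by the local Markov property. Otherwise $Y\Q$ is a family inside $An(AB\Ss)$. The augmented graph is then the moral graph of $An(AB\Ss)$, so the statement is persistent.
\end{proof}

The next three lemmas prove a converse. In all of them we assume:
\begin{equation}
\text{every separable pair has a statement that is admissible in }\G.
\tag{$*$}
\end{equation}
Let $\A=An(Y\Q)$ in $\G$, and let $\mathcal M$ be its moral graph with $Y\Q$ made complete. Let $\C$ be the component of $Y$ in $\mathcal M$ minus $\Q$, and let $\U=\C\cap\V$. Two observed nodes of $\A$ are \emph{tied} if $\mathcal M$ joins them by a path with no observed interior node.

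We use the maximal ancestral graph (MAG) of $\G$ \citep{Richardson2002}. It has node set $\V$, directed and bidirected edges, and no directed cycle. Its $m$-separations are the statements that hold in $\G$, and its non-adjacent pairs are the separable pairs.

\begin{lemma}
\label{lem:chordal}
\leavevmode
\begin{enumerate}
\item If $A,B$ are tied and $(A,B\mid\Ss)$ is admissible, then $AB\Ss\cap\U=\emptyset$.
\item The graph of ties on $\U\Q$ is chordal.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Item 1.} The path that ties $A$ and $B$ avoids $\Ss$, so the statement is not persistent and (a) holds. Every node of $\U$ other than $Y$ is joined to $Y$ in $\mathcal M$ by a path avoiding $\Q$. Such a path uses no added edge, so the node is $d$-connected to $Y$ given $\Q$. Thus (a) excludes all nodes of $\U$ from $AB\Ss$.

\emph{Item 2.} Suppose there is a chordless cycle of length at least four. By item~1 and $(*)$, each of its edges with an end in $\U$ is an edge of the MAG. As $\Q$ is a clique of ties, the cycle has at most two nodes in $\Q$, and if it has two they are consecutive. So at most one edge of the cycle is missing from the MAG.

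Two consecutive MAG edges of the cycle cannot form a collider. Otherwise their outer ends would be $d$-connected given all other nodes of $\A\cap\V$. They would then be tied, giving a chord.

If no edge is missing, every node of the cycle has a directed edge leaving it along the cycle. This yields a directed cycle, which is impossible. So one edge is missing, between tied nodes $A,B\in\Q$. The rest of the cycle is a path without colliders whose interior lies in $\U$. Every separating set of $A,B$ therefore meets $\U$, contradicting item~1 and $(*)$.
\end{proof}

Maximum cardinality search on a chordal graph orders the nodes so that the earlier neighbors of each node form a clique \citep{Tarjan1984}, and it may begin with the nodes of any clique. Fix such an order of the graph of ties on $\U\Q$ that lists $\Q$ first and $Y$ next.

\begin{lemma}
\label{lem:observed}
If $\G$ has no hidden nodes, it has an equivalent DAG $\G'$ without hidden nodes such that $Pa(Y,\G')=\Q$.
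\end{lemma}

\begin{proof}
Every edge of $\G[\A]$ with an end in $\U$ lies within $\U\Q$. Orient these edges according to the fixed order and leave the others unchanged. The result $\G'$ is acyclic, since we may list $\A\setminus\U$, then $\U$, then $\V\setminus\A$. The node $Y$ is tied to each node of $\Q$, hence adjacent to it by Lemma~\ref{lem:chordal} and $(*)$. So $Pa(Y,\G')=\Q$.

The skeletons agree, so it remains to compare UCs \citep{Verma1990}. Nodes outside $\A$ keep their parents. Let $A\to C\leftarrow B$ be a UC in either graph, with $C\in\A$. Then $A$ and $B$ are tied: either both are parents of $C$ in $\G$, or $C\in\U$ and both are earlier neighbors of $C$. By Lemma~\ref{lem:chordal} and $(*)$, $A,B\notin\U$, and some set disjoint from $\U$ separates them in $\G$. If $C\notin\U$, neither edge was reoriented. If $C\in\U$, the triple is a collider in $\G$ because that separating set omits $C$, and in $\G'$ because $A,B\in\Q$ precede $C$.
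\end{proof}

\begin{lemma}
\label{lem:hidden}
In general, $\G$ has an equivalent DAG $\G'$ such that $Pa(Y,\G')=\Q$.
\end{lemma}

\begin{proof}
Families of nodes of $\A$ are cliques of $\mathcal M$. Hence
\begin{equation}
\text{if the family of a node of $\A$ meets $\C$, it is contained in $\C\Q$.}
\label{eq:family}
\end{equation}

\emph{Construction.} Start from $\mathcal M[\C\Q]$. For each component of $\mathcal M[\C\cap\mathbb H]$, make that component together with its neighbors a clique. Call the result $\mathcal M^+$. Its restriction to $\U\Q$ is the graph of ties. Append the hidden nodes of $\C$ to the fixed order. The earlier $\mathcal M^+$-neighbors of each node still form a clique.

Add a set $\C^*$ of hidden copies of the nodes of $\C$, and build $\G'$ in three layers.
\begin{enumerate}
\item On $(\A\setminus\C)\cup\C^*$, place $\G[\A]$ with each node of $\C$ replaced by its copy.
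\item Give each node of $\C$ its earlier $\mathcal M^+$-neighbors as parents.
\item Let each node of $\G$ outside $\A$ keep its parents.
\end{enumerate}
Then $\G'$ is acyclic and $Pa(Y,\G')=\Q$.

\emph{Step 1: $\G$ and $\G'$ have the same persistent statements.} Fix $(A,B\mid\Ss)$. The ancestors of $AB\Ss$ in the third layer are the same in both graphs. The augmented graph in $\G$ is the union of $\mathcal M$ and the cliques on the families of these ancestors. Add the edges of $\mathcal M^+$ and call the result $\mathcal N$. Each new edge can be replaced by a path with hidden interior, so this does not affect whether $\Ss$ separates $A$ from $B$.

In $\G'$, the set $An(AB\Ss Y\Q)$ contains $\A\setminus\C$. Indeed, by \eqref{eq:family}, a directed path of $\G$ from $\A\setminus\C$ to $Y\Q$ reaches $\Q$ before it can enter $\C$. The set also contains some copies and a subset $\C_0\subseteq\C$. By \eqref{eq:family}, the copies are adjacent in the augmented graph only to one another and to the clique $\Q$. Deleting them does not affect separation.

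After this deletion, the families of the first layer and the clique $\Q$ contribute $\mathcal M[\A\setminus\C]$. Those of the second layer contribute $\mathcal M^+[\C_0\Q]$, and those of the third are unchanged. What remains is thus $\mathcal N$ minus $\C\setminus\C_0$. Restore the nodes of $\C\setminus\C_0$ in increasing order. None has a later neighbor in $\C_0$, since it would then be a parent of that neighbor and belong to $\C_0$. So each is attached only to its earlier neighbors, which form a clique, and separation is again unaffected. This proves Step~1.

\emph{Step 2: a statement satisfying (a) in either graph holds in both or in neither.} Let $\mathbb D$ consist of $Y$ and its descendants in $\G'$. A shortest path from $Y$ in the connected graph $\mathcal M^+[\C]$ has no chord, so no interior node is later than both its neighbors on the path. Since $Y$ is the first node of $\C$, the path is increasing, hence directed in $\G'$. So $\mathbb D$ consists of $\C$ and the third-layer nodes reached from $\C$ by a directed path through the third layer.

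Every node $D\in\mathbb D\setminus\{Y\}$ is $d$-connected to $Y$ given $\Q$ in both graphs. In $\G'$ there is a directed path. In $\G$ there is a path avoiding $\Q$ in the moral graph of $An(DY\Q)$. So (a), in either graph, implies $AB\Ss\cap\mathbb D=\emptyset$.

The complement of $\mathbb D$ is ancestral in $\G'$. Replacing each copy by its original maps it isomorphically onto the subgraph of $\G$ formed by $\A$ and the third-layer nodes outside $\mathbb D$. That subgraph is ancestral in $\G$, and the map fixes $AB\Ss$. This proves Step~2.

\emph{Step 3: equivalence.} By Steps~1 and~2, a statement admissible in either graph holds in both. By Lemma~\ref{lem:true} for $\G'$ and $(*)$ for $\G$, the two graphs have the same separable pairs, and each such pair has a common separating set.

Two MAGs with the same adjacencies are equivalent if they agree on the collider status of the middle node of every unshielded triple, and of the discriminated node of every path that is discriminating in both \citep{Spirtes1996}. In a MAG, such a node lies in no separating set of the two endpoints if it is a collider, and in every one otherwise \citep{Ali2009}. A common separating set therefore forces agreement.
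\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Q=Pa(Y,\G')$ with $\G'$ equivalent to $\G$. Every statement that holds in $P$ holds in $\G'$, and is admissible there by Lemma~\ref{lem:true}. So it satisfies (a), (b) or (c) in $P$, and it is $\Q$-stable by Theorem~\ref{thm:three}. Thus $\Pi(\G)\subseteq St(P)\subseteq St(P,\mathcal L)$.

Conversely, let $\Q\in St(P,\mathcal L)$. As $P$ is typical, every listed statement is admissible in $\G$, so $(*)$ holds. Lemma~\ref{lem:hidden} gives $\Q\in\Pi(\G)$, and Lemma~\ref{lem:observed} gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:harmless}]
For almost every $\theta$ we have $\Q\in St(P)$. A Gaussian distribution faithful to $\widehat\G$ is typical for it, so $St(P)=\Pi(\widehat\G)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}

\begin{proof}
\emph{Item 1.} To see that the restriction to $\mathbb N$ loses nothing, we show that $(Y,W\mid\Ss)$ is never $\Q$-stable when $W\in\Q$. In the Gaussian setting, all three conditions in \eqref{eq:three} fail because their two sides overlap. In the discrete setting, let $\kappa$ approach the mechanism $Y=f(W)$ with $f$ nonconstant. In the limit, $(y,w,s)$ has positive probability exactly when $y=f(w)$. So the defect is nonzero in the limit, and hence for some $\kappa\in\Theta_\Q$.

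The output is therefore $St(P,\mathcal L)\supseteq St(P)$. The last claim follows from the proof of item~2 of Proposition~\ref{prop:generic}.

\emph{Item 2.} Theorem~\ref{thm:main} gives the first inclusion. Let $\Q\in St(P,\mathcal L)$. Then $\Q\subseteq\mathbb N=Ne(Y,\G)\subseteq\mathbb W$, and every listed statement is admissible in $\G$. A path active given $\Z\cap\mathbb W$ in $\G[\mathbb W]$ is active given $\Z$ in $\G$. Hence, if $(A,B\mid\Ss)$ is admissible in $\G$ and $A,B\in\mathbb W$, then $(A,B\mid\Ss\cap\mathbb W)$ is admissible in $\G[\mathbb W]$. So $\G[\mathbb W]$ satisfies $(*)$, and Lemma~\ref{lem:observed} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

We use the following inequality of \citet{Brudnyi1973}. If $K$ is a convex body in dimension $d$, $J\subseteq K$ has positive volume, and $g$ is a real polynomial of degree at most $k$, then
\begin{equation}
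\sup_K|g|\le\Big(\frac{4d\vol K}{\vol J}\Big)^k\sup_J|g|.
\label{eq:remez}
\end{equation}

\begin{proof}
\emph{Item 1.} Fix the environment, with true parent set $\Q$, and fix $\varphi\in\mathcal F$. Since $(P_\theta)^{\Q,\kappa}=P_\kappa$, the number $\Delta^*=\Delta^*_{\varphi,\Q}(P_\theta)$ does not depend on $\theta$. Let
\[
J=\{\theta\in K_\Q:\Delta_\varphi(P_\theta)<\eta_\Q\Delta^*\}.
\]
If $\Delta^*=0$, then $J$ is empty. Otherwise, one polynomial $g$ of Lemma~\ref{lem:quadratic} has $\sup_{K_\Q}|g|=\Delta^*$, and $|g|\le\eta_\Q\Delta^*$ on $J$. By \eqref{eq:remez}, $\vol J\le4d_\Q\sqrt{\eta_\Q}\vol K_\Q$. Hence
\[
\Pr(\theta\in J)\le4\Lambda d_\Q\sqrt{\eta_\Q}=\alpha/(3\ell).
\]
If $\theta\notin J$ and $\mathcal R_{\varphi,\Q}$ contains the true marginal, then $\varphi$ does not reject $\Q$. A union bound over $\mathcal F$ shows that $\Q$ is rejected with probability at most $2\alpha/3$. Finally, $I_\Q$ misses the CDE with probability at most $\alpha/3$.

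\emph{Item 2.} Let $\Q\notin\Pi(\G)$. By Theorem~\ref{thm:main}, some $\varphi\in\mathcal F$ holds in $P$ and is not $\Q$-stable. A nonzero polynomial cannot vanish on $K_\Q$, so $\Delta_\varphi(P)=0<\eta_\Q\Delta^*_{\varphi,\Q}(P)$. By continuity, the strict inequality holds in a neighborhood of the true marginal. This neighborhood contains $\mathcal R_{\varphi,\Q}$ with probability tending to one. There are finitely many sets $\Q$.

\emph{Item 3.} Put $\epsilon=\sqrt{2\lambda/n}$. The empirical distribution is farther than $\epsilon$ from the true marginal in $L^1$ with probability at most $2^me^{-n\epsilon^2/2}=\alpha/(3\ell)$ \citep[Proposition~A.6.6]{Vaart1996}. Outside this event, every $P'\in\mathcal R_{\varphi,\Q}$ satisfies $\delta:=\|P-P'\|_1\le2\epsilon$, where all distributions are now marginals on $AB\Ss Y\Q$.

Factorize $P$ and $P'$ as in \eqref{eq:factor}. We have $\mu(q)\kappa(y\mid q)\le P(y,q)/\gamma$, so
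\[
\|P^{\Q,\kappa}-P'^{\,\Q,\kappa}\|_1
\le\|\mu-\mu'\|_1+\frac1\gamma\sum_{y,q}P(y,q)\,\|\nu(\cdot\mid y,q)-\nu'(\cdot\mid y,q)\|_1
\le\delta+\frac{2\delta}\gamma\le\frac{3\delta}\gamma.
\]
The defect is $2$-Lipschitz in $L^1$. Hence $\Delta_\varphi(P')\le4\epsilon$ and $\Delta^*_{\varphi,\Q}(P')\ge\tau-12\epsilon/\gamma$. The bound on $n$ says that $\epsilon\le\eta_\Q\gamma\tau/17$. As $\eta_\Q,\gamma\le1$, it gives $4\epsilon+12\eta_\Q\epsilon/\gamma<\eta_\Q\tau$, which implies \eqref{eq:reject}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:discrete}}

\begin{proof}
Let $W\in\{0,1\}$ and $C,Y,A,B\in\{-1,1\}$, and let $\Q=\{W,C\}$ with any positive law $\mu$. Set
\[
\nu(a,b\mid w,c,y)=\tfrac14(1+af+bg+abh),
\]
where
\begin{align*}
w=0:&\quad f=f_0(c),\quad g=g_0(c,y),\quad h=E(f_0(C)\mid W=0)\,g+k_0\big(c-E(C\mid W=0)\big),\\
w=1:&\quad g=g_1(c),\quad f=f_1(c,y),\quad h=E(g_1(C)\mid W=1)\,f+k_1\big(c-E(C\mid W=1)\big).
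\end{align*}
The entries of $f_0,g_0,f_1,g_1$ and the numbers $k_0,k_1$ are free coefficients in $(-1/5,1/5)$. The kernel $\nu$ is positive and does not involve $\theta$. The conditional means of $A$, $B$ and $AB$ given $(W,C,Y)$ are $f$, $g$ and $h$. So $E(AB\mid W)=E(A\mid W)E(B\mid W)$, and $(A,B\mid W)$ holds for every $\theta$.

Each other statement fails for some choice of $\mu$, $\theta$ and the coefficients. In the list below, $\epsilon=1/10$ and unspecified coefficients are zero.
\begin{enumerate}
\item \emph{Both endpoints in $\{W,C,Y\}$.} With all coefficients zero, $A$ and $B$ are independent of everything. Give $(W,C,Y)$ a law with no independence.
\item \emph{Endpoints $B$ and $Z\in\{W,C,Y\}$.} Take $g_0(1,1)=\epsilon$. Then $A$ is independent of everything. The conditional mean of $B$ is positive when $Z$ and the conditioning variables agree with $(w,c,y)=(0,1,1)$, and it is zero when $Z$ is changed. For endpoints $A$ and $Z$, take $f_1(1,1)=\epsilon$ instead.
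\item \emph{The statement $(A,B\mid\emptyset)$.} Take $f_1\equiv g_1\equiv\epsilon$. Then $\Cov(A,B)=\epsilon^2\operatorname{Var}(W)\ne0$.
\item \emph{Statements $(A,B\mid\Ss)$ with $C\in\Ss$ or $Y\in\Ss$.} Take $\mu$ uniform, $Y$ a noisy copy of $C$, and $k_0=k_1=\epsilon$. Then $\Cov(A,B\mid\Ss)=\epsilon E(C\mid\Ss)\ne0$.
\end{enumerate}
The joint law is rational in all these parameters. So, for almost all of their values, $(A,B\mid W)$ is the only statement that holds. By Fubini's theorem, there is a fixed environment in which this is true for almost every $\theta$.

Let $\widehat\G$ be the complete DAG with order $W,A,B,C,Y$, minus the edge $A\to B$. The only statement that holds in it is $(A,B\mid W)$, so $P$ is faithful to it. For $\Q=\{W,C\}$ this statement is not admissible, because $A$ and $B$ are both adjacent to $Y$. By Lemma~\ref{lem:true}, $\Q\notin\Pi(\widehat\G)$.
\end{proof}

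\section{Pseudo-code}
\label{app:code}

In the discrete setting, let $\mathcal K_\Q\subset\Theta_\Q$ be a set of $\binom{d_\Q+2}{2}$ mechanisms on which no nonzero polynomial of degree at most two vanishes identically. Points in general position have this property. The checks in Algorithm~\ref{alg:stab} are then equivalent to stability, by Theorem~\ref{thm:three} in the Gaussian setting and by Lemma~\ref{lem:quadratic} in the discrete setting.

\begin{algorithm}[h]
\caption{\textbf{Stab}}
\label{alg:stab}
\begin{algorithmic}[1]
\REQUIRE Variables $\V$, outcome $Y$, list $\mathcal L$ of statements that hold in $P$
\STATE $\mathbb N\gets\{W\in\V\setminus\{Y\}:\mathcal L\text{ has no statement for the pair }Y,W\}$
\STATE $\mathcal O\gets$ the family of all subsets of $\mathbb N$
\FOR{$\Q\subseteq\mathbb N$ and $\varphi\in\mathcal L$}
\IF{the setting is Gaussian and (a), (b), (c) all fail in $P$}
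\STATE remove $\Q$ from $\mathcal O$
\ENDIF
\IF{the setting is discrete and $\varphi$ fails in $P^{\Q,\kappa}$ for some $\kappa\in\mathcal K_\Q$}
\STATE remove $\Q$ from $\mathcal O$
\ENDIF
\ENDFOR
\RETURN $\mathcal O$ and the possible effects $\{\psi_\Q(P):\Q\in\mathcal O\}$
\end{algorithmic}
\end{algorithm}

\end{document}
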